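# On the Cost of Recovering from Arbitrary Modeling Errors Using Testing Bayesian Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A Testing Bayesian Network (TBN) can compensate for a wrong dependency structure by choosing each conditional distribution from $N$ candidates, based on evidence. The known guarantee covers merged states and certain missing edges. It assumes that posteriors do not collide, and it allows $N$ to be exponential in the number $m$ of evidence variables. We determine how large $N$ must be when the modeling error is arbitrary: the true model is any Bayesian network with bounded treewidth and cardinalities, and may be unrelated to the assumed structure. For structures whose hidden nodes all lead to the query, we define a graph parameter $B$, the *backlog*, and prove that $N=2^{O(B)}$ suffices up to a polynomial factor. For polytrees, we prove a matching lower bound. In particular, a first-order HMM with two hidden states recovers from every such error with polynomial $N$, while a balanced tree requires $N=2^{\Omega(m)}$. We also show that approximation is essential: exact recovery requires exponential $N$ even when the only error is to have merged the states of an HMM.

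## 1. Introduction

Learning with a model requires a commitment to a dependency structure, and this commitment is often mistaken. In a Bayesian network (BN), the resulting bias cannot be removed by more data. Testing Bayesian Networks offer a way to remove it without changing the structure (Choi & Darwiche, 2018; Choi et al., 2019). A TBN node locates the posterior of its parents in one of $N$ intervals and chooses its Conditional Probability Table (CPT) accordingly. The number $N$ multiplies the number of parameters, so it measures the cost of this remedy.

Little is known about this cost. The universal approximation theorem of Choi et al. (2019) builds a structure to suit the target function, so it does not address a structure that is given and wrong. Shen et al. (2019) provided empirical evidence of recovery. The work closest to ours is that of Huang & Darwiche (2021). They showed that a polytree can recover from merging the states of the query's ancestors, and hence from certain missing edges, if its CPTs may be arbitrary functions of evidence. They also noted two obstacles to realizing this in a TBN. One may need an interval for each evidence instantiation, and two instantiations that call for different CPTs may yield the same posterior. It was therefore open whether TBNs of manageable size can recover even from these errors.

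We address this question without restricting the error. The assumed structure may miss edges, reverse them, omit hidden variables, merge states, or attach observations in the wrong places. Our main result is that the cost of recovery is governed by one parameter of the *assumed* structure. This parameter compares the amount of evidence that arrives late with the number of nodes left to process it.

Three insights lead to this result. First, a single posterior can serve as a large memory, from which a node can read a few entries using few intervals. Second, jointree inference in the true model can be performed as evidence arrives in any order, touching a constant number of tables at each step. Third, each later node can extract only $O(\log(mN))$ bits from a posterior, however precise it is. This last fact yields the lower bound.

Several tools come from elsewhere. Storing data in the digits of a real number is familiar from neural networks (Siegelmann & Sontag, 1995; Bartlett et al., 1998), and Magen et al. (2026) simulate circuits with one neuron by a different method. Our jointree partition adapts the restricted partitions of Frederickson (1997). Tree contraction was applied to inference by Delcher et al. (1996) and Acar et al. (2007). Chubarian et al. (2025) use rounding to approximate bounded-treewidth classifiers by decision diagrams, with a variable order chosen from the true model. Our lower bound combines the layerwise counting of Bartlett et al. (1998) with the index function of communication complexity (Kremer et al., 1999).

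Section 2 reviews TBNs, and Section 3 defines the backlog and states the main theorem. Sections 4 and 5 develop the upper bound, Section 6 develops the lower bound, and Section 7 concludes. Complete proofs appear in the supplementary material.

## 2. Testing Bayesian Networks

Every variable has at least two states, named $0,1,\ldots$, and logarithms are to base two. The *family* of a node consists of the node and its parents. We fix a DAG $G$ with $n$ nodes, a topological order $\pi$, a set $\mathbf E$ of $m\ge1$ evidence variables and a query variable $Q\notin\mathbf E$. Nodes outside $\mathbf E$, including $Q$, are *hidden*.

We follow the semantics of Huang & Darwiche (2021). Call a parent instantiation $\mathbf u$ of node $X$ a *row*. Each row has a partition of $[0,1]$ into at most $N$ intervals, and a distribution on $X$ for each interval. A root has a single distribution, and every other node may be testing.

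Given evidence $\mathbf e$, nodes are visited in order $\pi$. When $X$ is reached, its predecessors in $\pi$ already form a BN. We compute the posterior of each row $\mathbf u$ in this BN, given the evidence on these nodes, and select the distribution whose interval contains it. The BN obtained at the end gives the answer $Pr'(Q|\mathbf e)$.

We compare this answer with the true one using
$$KL=\sum_{\mathbf e}Pr(\mathbf e)\sum_q Pr(q|\mathbf e)\log\frac{Pr(q|\mathbf e)}{Pr'(q|\mathbf e)},$$
which is taken to be infinite if the answer is undefined on possible evidence. Our positive results meet a stronger standard.

**Definition 1.** *A TBN 'recovers the query within $\varepsilon$' iff $Pr'(q|\mathbf e)\ge2^{-\varepsilon}Pr(q|\mathbf e)$ for all $q$ and all $\mathbf e$ with $Pr(\mathbf e)>0$.*

This implies $KL\le\varepsilon$. Our negative results assume only $KL\le\varepsilon$.

## 3. Recovery Cost as Evidence Backlog

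We consider assumed structures in which the query lies downstream.

**Definition 2.** *The structure is 'predictive' iff $Q$ is last in $\pi$, every other hidden node has a directed path of hidden nodes to $Q$, and every evidence variable belongs to a family that contains a hidden node.*

Without the last condition, some evidence variable would be d-separated from $Q$ by the others. A predictive structure may have loops. For polytrees, we use the *$Q$-orderings* of Huang & Darwiche (2021), which place a child that leads to $Q$ after its siblings.

A node is *active* if its family contains a hidden node. An active evidence node is a *sensor*. We write $H(X)$ for the set of hidden nodes, other than $X$, that have a directed path to $X$ whose interior nodes are hidden.

**Definition 3.** *An active node $X$ 'sees' $Y$, written $Y\prec X$, iff either $Y\in H(X)$, or $Y$ is a sensor that precedes $X$ and has $H(Y)\subseteq H(X)$. An evidence variable is 'available' at $X$ iff it belongs to the family of $X$ or of a node that $X$ sees.*

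In both cases $Y$ precedes $X$ and $H(Y)\subseteq H(X)$, so $\prec$ is transitive. Node $Q$ sees every other active node, so all evidence is available at $Q$.

**Definition 4.** *A 'chain' is a sequence $Q=X_1\succ X_2\succ\cdots\succ X_\ell$ in which each sensor has one hidden parent. For $j<\ell$, let $m_j$ be the number of evidence variables not available at $X_{j+1}$, and let $m_\ell=m$. The 'backlog' at precision $L$ is*
$$B_L=\min_{\text{chains}}\ \max_{1\le j\le\ell}\ \frac{\min(m,\,Lm_j)}{j}.$$

The last $j$ nodes of a chain must deal with $m_j$ late observations. Each of these may interact with about $L$ bits of information on the earlier evidence, and there are about $m$ such bits in all. We always have $0<B_L\le m$.

We next specify the true models. The *size* of a BN is $s=\sum_X\log(1/\theta_X)$, where $\theta_X$ is the smallest positive entry in the CPT of $X$. If the CPTs are written as fractions in binary, then $s$ is at most their total length.

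**Definition 5.** *A '$(K,L)$-model' is a BN that contains the variables $\mathbf E$ and $Q$, has size $s\le2^L$, and has a jointree in which each cluster has at most $K$ instantiations. The 'recovery cost' $N^\star(K,L)$ is the least $N$ such that, for every $(K,L)$-model, some TBN on $(G,\pi)$ with $N$ intervals has $KL\le2^{-L}$.*

A BN with treewidth $w$ and at most $k$ states per variable has such a jointree with $K=k^{w+1}$. The definition assumes no relation between the true DAG and $G$. We can now state our main result.

**Theorem 1.** *Consider a predictive structure and an integer $L\ge2\log m+8$.*

*(a) For every $(K,L)$-model, some TBN on $(G,\pi)$ recovers the query within $2^{-L}$ and has*
$$\log N=O\big(K^3(B_L+L)\big),$$
*where the implied constant is absolute.*

*(b) Suppose $G$ is a polytree, $\pi$ is a $Q$-ordering, and the variables $\mathbf E$ and $Q$ are binary. If nodes have at most $d$ parents and hidden nodes have at most $c$ states, then for all $K\ge144$,*
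$$\log N^\star(K,L)\ge\frac{B_L}{16cd}-2L-d\log c.$$

*Hence, for these polytrees and fixed $c$, $d$ and $K\ge144$,*
$$L+\log N^\star(K,L)=\Theta(L+B_L).$$

For a concrete example, consider the *binary HMM*. It has edges $H_1\to\cdots\to H_m\to Q$ and $H_t\to E_t$, binary nodes $H_t$, and order $H_1,E_1,\ldots,H_m,E_m,Q$. Its parameters may vary across time. The chain $Q\succ E_m\succ\cdots\succ E_1$ has $m_j=j-1$, so $B_L\le L$.

**Corollary 1.** *Consider any BN over $\mathbf E$, $Q$ and other variables that has size $s$ and a jointree whose clusters have at most $K$ instantiations. For $0<\varepsilon\le1/2$, a TBN on the binary HMM recovers its query within $\varepsilon$ using $((m+s)/\varepsilon)^{O(K^3)}$ intervals.*

The true model could be a high-order HMM, a latent tree, or an HMM whose observations have been permuted by an adversary. The following table gives more examples for $L=\Theta(\log m)$.

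| Assumed structure | $B_L$ | Recovery cost |
|---|---|---|
| Binary HMM | $\le L$ | polynomial |
| One hidden bit with children $E_1,\ldots,E_m,Q$ | $\le L$ | polynomial |
| Complete binary tree directed from $m$ evidence nodes to $Q$ | $m$ | $2^{\Theta(m)}$ |
| Same tree, followed by a path of $t$ hidden nodes ending in $Q$ | $m/(t+1)$ | $2^{\Theta(m/(t+1))}$, up to polynomial factors |

In this regime, Theorem 1 characterizes the polytrees of part (b) that have polynomial recovery cost. They are those for which some constant $C$ and some chain satisfy $m_j\le Cj$ whenever $j<m/(CL)$. That is, the structure must end in a chain of $\Omega(m/\log m)$ nodes along which evidence arrives at a bounded average rate.

Part (a) also applies to any DAG that becomes predictive after deleting some hidden nodes, since a TBN can hold these nodes in state $0$.

## 4. Posteriors as Memory

We now show that a TBN can emulate a general form of discrete message passing.

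**Definition 6.** *A 'program' consists of a set of active nodes, called 'processors', which includes $Q$, and a finite set of messages. Each message has an active sender $Y$, a receiving processor $Z$ with $Y\prec Z$, and a length of at least one bit. Its value is a fixed function of the evidence in the family of $Y$ and of the messages that $Y$ receives. Node $Q$ computes a distribution $out(Q|\mathbf e)$ in the same way. The 'load' is the largest number of bits received by one processor.*

The load does not limit the number of messages in transit. These may hold far more than $\log N$ bits, even when they all pass through one binary node.

**Theorem 2.** *Consider a program of load $b$ on a predictive structure. Suppose that either*

*(i) the processors form a chain, in which case let $f=1$; or*

*(ii) $G$ is a polytree with at most $d$ parents per node, $\pi$ is a $Q$-ordering, and all active nodes are processors, in which case let $f=d$.*

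*Then for every $\gamma>0$, some TBN with $N\le2^{2b+f}$ satisfies $Pr'(q|\mathbf e)\ge(1-\gamma)\,out(q|\mathbf e)$ for all $q$ and $\mathbf e$.*

The idea is to give each message a digit position in the posterior, with messages that are needed sooner in more significant positions. Suppose four positions are reserved for steps 5, 9, 10 and 12, and they currently hold $.03\,07\,00\,02$. The node at step 5 reads the $3$ using a coarse test. It then selects a CPT that subtracts this digit and adds, say, a $6$ for step 10, leaving $.00\,07\,06\,02$. The node never learns the $7$ or the $2$, so it spends no intervals on them.

Sensors require additional care. The possible outcomes of an observation cannot all move a posterior in the same direction, so a sensor cannot simply subtract a digit. The proof resolves this by using signed digits.

## 5. Recovering from Arbitrary Modeling Errors

It remains to find a program of small load for the true query. The difficulty is that $G$ dictates when evidence becomes available, and this order may jump arbitrarily around the true jointree.

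We cut the jointree into $O(1+m/L)$ blocks with at most $L$ evidence variables each. A block is processed once its evidence is available, and is then merged with at most five parts processed earlier. Many parts can be pending at the same time. Their tables wait in the posterior and add nothing to the load until they are needed.

**Theorem 3.** *Under the assumptions of Theorem 1(a), there is a program of load $O(K^3(B_L+L))$ whose processors form a chain, such that $out(q|\mathbf e)\ge(1-2^{-L}/4)\,Pr(q|\mathbf e)$ whenever $Pr(\mathbf e)>0$.*

Theorem 1(a) follows by applying Theorem 2 with $\gamma=\varepsilon/4$, where $\varepsilon=2^{-L}$, since
$$(1-\varepsilon/4)^2\ge1-\varepsilon/2\ge2^{-\varepsilon}.\tag{1}$$

If the only error is a state-space abstraction, the backlog plays no role.

**Theorem 4.** *Let $G$ be a predictive polytree with a $Q$-ordering and at most $d$ parents per node. Suppose the true BN has the same DAG, at most $k$ states per hidden node, and size $s\le2^L$, where $L\ge\log n+3$ is an integer. Then a TBN on $G$ recovers the query within $2^{-L}$ with $\log N=O(dkL)$, even if all hidden nodes of $G$ other than $Q$ are binary.*

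For these polytrees, Theorem 4 removes both obstacles noted by Huang & Darwiche (2021), at the price of an arbitrarily small error.

## 6. Limits of Recovery Using TBNs

Our lower bounds use true models in which early evidence lists some numbers and late evidence points to one of them.

**Definition 7.** *A true model is an '$(R,\lambda)$-index model' at an active node $Y$ iff the following hold. The evidence available at $Y$ is a one-to-one function of $\mathbf z=(z_1,\ldots,z_R)$, whose entries are independent and uniform on the multiples of $2^{-\lambda}$ in $[0,1)$. The remaining evidence is a one-to-one function of an independent, uniform index $i\in\{1,\ldots,R\}$. Finally, $Q$ is binary and $Pr(Q{=}1|\mathbf z,i)=z_i$.*

**Theorem 5.** *Consider a polytree as in Theorem 1(b), a node $Y$ seen by exactly $j\ge1$ nodes, and an $(R,\lambda)$-index model at $Y$ with $R,\lambda\ge1$. Every TBN with $KL\le2^{-2\lambda-5}$ satisfies*
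$$\log N\ge\Big(\frac R{2c}-1\Big)\frac\lambda j-2\log(3R)-d\log c.$$

This holds for arbitrary real parameters and interval boundaries. We obtain Theorem 1(b) by choosing $Y$ appropriately and realizing the index model as an HMM with twelve states. A second realization shows that missing states alone can be expensive.

**Corollary 2.** *Let $R=2^\kappa$ and $R\lambda+\kappa\le m$. There is a true HMM with $k=4R$ hidden states, on the same DAG as the binary HMM, for which $KL\le2^{-2\lambda-5}$ requires*
$$\log N\ge\frac{(R/4-1)\lambda}{2\kappa+1}-2\log(3R)-1.$$

Taking $R=8$ and $\lambda=\lfloor(m-3)/8\rfloor$ shows that exact recovery from merging 32 states into two requires $N=2^{\Omega(m)}$. Hence, the exponential number of intervals anticipated by Huang & Darwiche (2021) cannot be avoided by any choice of TBN parameters.

For large $k$ and $\varepsilon=2^{-2\lambda-5}$, the corollary gives $N\ge(1/\varepsilon)^{\Omega(k/\log k)}$. The dependence on $k$ in Theorem 4 is therefore optimal up to a factor $\log k$. Moreover, the factor $K^3$ in Theorem 1 cannot be reduced to $K^{o(1)}$.

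Our construction uses rational parameters with polynomially many bits, and it relies on precise posteriors. This reliance is unavoidable. As we show after the proof of Theorem 1(b), some twelve-state true HMM forces the posterior in the middle of the binary HMM to carry $\Omega(m)$ bits, whatever the value of $N$.

## 7. Conclusion

We showed that a TBN can recover from arbitrary modeling errors at a cost bounded by the backlog of its structure, and that this bound is tight for predictive polytrees. A structure with small backlog needs only polynomially many CPTs, however wrong it is. A polytree with large backlog can need exponentially many, even though it recovers cheaply from missing states.

These results concern what a TBN can represent, and they do not show that gradient descent finds the required parameters. It remains open to determine the cost for queries with evidence below them, for polytrees with hidden nodes that are not ancestors of the query, and for structures with loops, where we have only the upper bound.

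## References

Acar, U. A., Ihler, A. T., Mettu, R. R., and Sümer, Ö. Adaptive Bayesian inference. In *NIPS*, pp. 1441–1448, 2007.

Bartlett, P. L., Maiorov, V., and Meir, R. Almost linear VC-dimension bounds for piecewise polynomial networks. *Neural Computation*, 10(8):2159–2173, 1998.

Choi, A. and Darwiche, A. On the relative expressiveness of Bayesian and neural networks. In *PGM*, pp. 157–168, 2018.

Choi, A., Wang, R., and Darwiche, A. On the relative expressiveness of Bayesian and neural networks. *International Journal of Approximate Reasoning*, 113:303–323, 2019.

Chubarian, K., Joyce, J., and Turán, G. Polynomial threshold functions of bounded tree-width: Some explainability and complexity aspects. arXiv:2501.08297, 2025.

Delcher, A. L., Grove, A. J., Kasif, S., and Pearl, J. Logarithmic-time updates and queries in probabilistic networks. *Journal of Artificial Intelligence Research*, 4:37–59, 1996.

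Frederickson, G. N. Ambivalent data structures for dynamic 2-edge-connectivity and $k$ smallest spanning trees. *SIAM Journal on Computing*, 26(2):484–538, 1997.

Huang, H. and Darwiche, A. On recovering from modeling errors using testing Bayesian networks. In *ICML*, pp. 4402–4411, 2021.

Kremer, I., Nisan, N., and Ron, D. On randomized one-round communication complexity. *Computational Complexity*, 8(1):21–49, 1999.

Magen, R., Joshi, N., and Vardi, G. The surprising expressivity of a single neuron with autoregressive chain-of-thought. arXiv:2610.17283, 2026.

Shen, Y., Huang, H., Choi, A., and Darwiche, A. Conditional independence in testing Bayesian networks. In *ICML*, pp. 5701–5709, 2019.

Siegelmann, H. T. and Sontag, E. D. On the computational power of neural nets. *Journal of Computer and System Sciences*, 50(1):132–150, 1995.

---

# Supplementary Material

## A. Predictive Polytrees

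**Lemma 1.** *Let $G$ be a predictive polytree with a $Q$-ordering and at most $d$ parents per node.*

1. *Each sensor has one hidden parent, and each evidence variable belongs to the family of exactly one active node.*
2. *Each active node $Y\ne Q$ has a 'successor', and the nodes that see $Y$ are exactly those reached from $Y$ by following successors. A node is the successor of at most $d$ nodes.*
3. *If $X$ and $Y$ see a common node and $Y$ precedes $X$, then $X$ sees $Y$.*

*Proof.* The hidden nodes form a connected subtree of the skeleton, so a sensor with two hidden parents would close a cycle. Each evidence variable has a unique path to this subtree. Every active family containing the variable must contain the first edge of this path, and an edge belongs only to the family of its head. This proves the first claim.

A hidden node $U\ne Q$ has exactly one hidden child $W$, since two would give two paths to $Q$. In a $Q$-ordering, the children of $U$ therefore appear as $S_1,\ldots,S_r,W$, where the $S_i$ are sensors. Define successors along the sequence $U,S_1,\ldots,S_r,W$. The nodes that see $U$ are the children of $U$, the children of $W$, and so on. The nodes that see $S_i$ are those among them that follow $S_i$. A node is a successor once for each of its hidden parents. This proves the second claim.

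The third claim follows because two nodes that see a common node lie on one successor path. ∎

## B. Proof of Theorem 2

We define an intended BN for each $\mathbf e$, and then show that a TBN selects it.

**Digits.** For each processor $Y$ that is a sensor, add a message of length zero from $Y$ to the first processor that sees $Y$. We call these messages *flags*, and the others *ordinary*. A processor receives at most $f$ flags.

Number the values of a message of length $r$ as $1,\ldots,2^r$. The *digit* of a message is its value, negated if its sender is a sensor in state $0$. Since $2^{r+1}\le2^{2r}$ for $r\ge1$, a processor can receive at most $2^{2b+f}$ digit vectors.

List the flags first, with later senders before earlier ones. Then list the ordinary messages, with earlier receivers before later ones. Let $D\ge1$ be an integer bounding all values. Write $t_k$ for the digit of the $k$th message and give it weight $w_k=(4D+1)^{-k}$. Then
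$$D\sum_{k'>k}w_{k'}\le w_k/4\qquad(k\ge0).\tag{2}$$
For each active node $Y$, define
$$\delta_Y=\sum_{k\text{ sent by }Y}t_kw_k-\sum_{k\text{ received by }Y}t_kw_k.$$
By (2), $|\delta_Y|\le1/4$. The number $\delta_Y$ is determined by the evidence in the family of $Y$ and the digits that $Y$ receives.

Suppose $Y$ is a sensor. Fix its evidence parents and received digits, and regard $\delta_Y(y)$ as a function of its own state. If $Y$ handles no message, this function is zero. Otherwise, the message of largest weight that $Y$ handles is one that it sends. Indeed, this message is the flag if $Y$ is a processor, and other nodes receive nothing. By (2), we then have $\delta_Y(0)<0<\delta_Y(y)$ for all $y\ne0$. In either case, some strictly positive distribution $\mu_Y$ satisfies
$$\sum_y\mu_Y(y)\,\delta_Y(y)=0.\tag{3}$$
It can be taken to be a mixture of the point mass on $0$ and the uniform distribution on the other states.

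**Intended CPTs.** Let $0<\tau\le1/n$. Only rows that agree with $\mathbf e$ affect the posteriors below. Call such a row *quiet* if all its hidden parents are in state $0$. Inactive nodes receive uniform CPTs, and the other nodes receive the following ones.

| Node | Quiet row | Other rows |
|---|---|---|
| Hidden $Y\ne Q$ | state $1$ with probability $\tau^2(1+\tau\delta_Y)$, else state $0$ | state $1$ |
| Sensor $Y$ | $\mu_Y(y)$ | $\mu_Y(y)\big(1+\tau\delta_Y(y)/\lvert H(Y)\rvert\big)$ |
| $Q$ | $out(Q\mid\mathbf e)$ | uniform |

The sensor rows are positive and sum to one by (3). Hence, $\mathbf e$ has positive probability in its intended BN.

**Posteriors.** For an active node $X$, let $p_X$ be the posterior probability that its row is not quiet, computed in the part of the intended BN that precedes $X$.

Give each hidden node $W$ in this part an independent coin, which is on with probability $\tau^2(1+\tau\delta_W)$. The intended CPTs set $W=1$ exactly when a coin in $H(W)\cup\{W\}$ is on. So the row of any active node $Y$ is quiet exactly when all coins in $H(Y)$ are off.

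Consider the joint probability of a coin outcome and the evidence preceding $X$, relative to the outcome with all coins off. If only the coin of $W$ is on, this ratio is
$$\frac{\tau^2(1+\tau\delta_W)}{1-\tau^2(1+\tau\delta_W)}\prod_Y\Big(1+\frac{\tau\delta_Y}{|H(Y)|}\Big),$$
where $Y$ ranges over the sensors that precede $X$ and have $W\in H(Y)$. Outcomes with two or more coins on contribute $O(n^2\tau^4)$ in total, and the normalizing constant is $1+O(n\tau^2)$. Summing over $W\in H(X)$ gives
$$p_X=\tau^2|H(X)|+\tau^3\rho_X+O(n^3\tau^4),\qquad\rho_X=\sum_Y\alpha_{XY}\delta_Y,\tag{4}$$
where
$$\alpha_{XY}=\begin{cases}1&\text{if }Y\in H(X),\\ |H(Y)\cap H(X)|/|H(Y)|&\text{if }Y\text{ is a sensor preceding }X,\\ 0&\text{otherwise.}\end{cases}$$
We have $0\le\alpha_{XY}\le1$, and $\alpha_{XY}=1$ exactly when $X$ sees $Y$. In case (ii), Lemma 1(3) shows that $\alpha_{XY}$ is always $0$ or $1$.

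**Reading the digits.** Let $X$ be a processor that receives at least one message. If message $k$ goes from $Y$ to $Z$, then $t_kw_k$ appears in $\rho_X$ with coefficient $\alpha_{XY}-\alpha_{XZ}$. There are three possibilities.

- If $Z=X$, the coefficient is $1$.
- If $Z$ precedes $X$, the coefficient is $0$. In case (i), $X$ sees $Z$ and hence $Y$. In case (ii), $X$ sees $Y$ iff it sees $Z$, by Lemma 1(3) and transitivity.
- If $Z$ follows $X$, the coefficient is $\alpha_{XY}\in[0,1]$. For a flag it is $0$. Indeed, $Y$ is then a processor, so $\alpha_{XY}>0$ would imply in both cases that $X$ sees $Y$, contrary to the choice of $Z$.

Let $T=\sum t_kw_k$, where the sum is over the messages received by $X$, and let $w$ be the smallest of their weights. All other contributions to $\rho_X$ come from ordinary messages with later receivers. These have weights below $w$, so (2) gives $|\rho_X-T|\le w/4$.

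Distinct digit vectors give distinct values of $T$, because a difference in position $k$ contributes at least $w_k$ and the later positions offset at most $w_k/2$. These values are integer multiples of $w$, so they are at least $w$ apart.

Choose $\tau\le w_{\min}/(Cn^3)$, where $w_{\min}$ is the smallest weight and $C$ is a large absolute constant. By (4), the number $(p_X-\tau^2|H(X)|)/\tau^3$ is at distance less than $w/2$ from $T$. Hence, there is a fixed partition of $[0,1]$ into at most $2^{2b+f}$ intervals such that the interval containing $p_X$ determines the digits received by $X$.

**The TBN.** A node that receives no message has a CPT that depends only on the row, so it needs no test. This includes all roots.

For any other node $X$, the quiet row has posterior $1-p_X$. We give this row the reflection of the above partition. To each interval we attach the intended distribution for the corresponding digits and the row's evidence values. If $X$ is hidden, its other rows are constant. If $X$ is a sensor, it has a single hidden parent. The only other row with positive probability then has this parent in state $1$ and has posterior $p_X$, so it can make the same selection.

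By induction along $\pi$, this TBN selects the intended distribution in every row that affects a posterior. Finally, $Pr'(q|\mathbf e)\ge(1-p_Q)\,out(q|\mathbf e)$, and $p_Q=O(n\tau^2)$ is at most $\gamma$ for small $\tau$. ∎

## C. Proofs of Theorems 3 and 4

Take a jointree of the true model. Assign each CPT to a cluster containing its family, and each evidence variable to a cluster containing it. Attach a dangling edge with separator $\{Q\}$ to a cluster containing $Q$. By duplicating clusters, we may assume that each cluster has at most three edges, counting the dangling one, and is assigned at most one evidence variable.

The *degree* of a connected set of clusters is the number of edges leaving it, again counting the dangling one. A *region* is a connected set of degree at most three. The union of adjacent connected sets of degrees $g$ and $g'$ has degree $g+g'-2$.

The *table* of a region is the product of its CPTs and evidence indicators, with all variables outside its boundary separators summed out. Tables have the following properties.

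- A table has at most $K^3$ entries, and the table of the whole jointree is $Pr(Q,\mathbf e)$.
- If a region is a disjoint union of regions, its table is obtained from theirs by multiplication and summation. This is because a variable that has been summed out occurs in no cluster outside its region.
- Every nonzero entry lies in $[2^{-s},1]$. The lower bound follows from the definition of $s$. The upper bound holds because each summed variable has its own CPT in the product.

**Lemma 2.** *The jointree can be partitioned into $M\le\max(1,8m/L)$ regions, called 'blocks', each of which is assigned at most $L$ evidence variables.*

*Proof.* Single clusters form a partition into regions with at most $L$ evidence variables each. Take such a partition with the fewest parts, and suppose it has $M\ge2$ parts. Their degrees are positive and sum to $2(M-1)+1$, so more than $M/2$ parts have degree at most two. Pair each of these with a neighbor. The union of a pair is a region, so by minimality it has more than $L$ evidence variables. A part occurs in at most four pairs. Hence $ML/2<4m$. ∎

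**Lemma 3.** *Suppose the blocks are inserted one at a time, in any order. One can maintain a partition of the inserted blocks into regions so that each insertion merges the new block with at most five current regions, and one region remains at the end.*

*Proof.* We maintain the invariant that any two adjacent current regions both have degree three.

On inserting a block, first absorb every adjacent region of degree at most two. There are at most three of these, and absorbing them does not raise the degree. By the invariant, they were adjacent to no other current region. So every current region adjacent to the new one now has degree three.

While the new region has degree at most two and has an adjacent current region, absorb that region. This raises the degree by one, so it happens at most twice. By the invariant, all adjacent current regions still have degree three. The invariant is therefore restored when we stop.

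If two or more regions remained at the end, a leaf of the tree they form would have a neighbor and degree at most two. This would contradict the invariant. ∎

**Proof of Theorem 3.** Fix a chain $X_1,\ldots,X_\ell$ that attains $B=B_L$, and let $r=\lceil8B/L\rceil\ge1$. We claim that
$$\min(m_j,M)\le rj\quad(j<\ell),\qquad M\le r\ell.\tag{5}$$
For each $j$, either $Lm_j\le Bj$ or $m\le Bj$. The first case gives $m_j\le rj$. The second gives $M\le\max(1,8Bj/L)\le rj$, and it applies to $j=\ell$ since $m_\ell=m$.

For a block $S$, let $j(S)$ be the largest $j$ such that all evidence assigned to $S$ is available at $X_j$. This evidence is then also available at $X_{j'}$ for $j'<j$. Sort the blocks by decreasing $j(S)$. Assign the last $r$ blocks to $X_1$, the previous $r$ to $X_2$, and so on. By (5), every block is assigned.

For $j<\ell$, a block with $j(S)\le j$ has one of the $m_j$ variables not available at $X_{j+1}$. By (5), there are at most $rj$ such blocks, so they are among the last $rj$. Every block is therefore assigned to a processor at which its evidence is available.

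Each processor inserts its blocks in the sorted order, as in Lemma 3, and computes the tables of the resulting regions. The pattern of merges does not depend on $\mathbf e$. An insertion needs at most $L$ evidence values and five earlier tables. Each such value either lies in the processor's family or can be sent by a node that the processor sees. Each such table was computed by this processor or by an earlier one, which sends it. At the end, $Q$ normalizes the table of the whole jointree. If this table is zero, it outputs the uniform distribution.

To make the messages finite, truncate each entry of each new table to its leading $2L$ binary digits. This multiplies the entry by a factor in $[1-2^{1-2L},1]$. Tables are combined by products and sums of nonnegative numbers, and each is used once. By induction, the computed table of a region with $h$ blocks is between $(1-2^{1-2L})^h$ and $1$ times the exact table, entry by entry.

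Since $M\le m\le2^L/8$, the relative loss is at most $m2^{1-2L}\le2^{-L}/4$. The normalizing constant can only decrease, which gives the stated bound on $out$.

A nonzero entry has $2L$ significant digits and an exponent between $-2^L-1$ and $0$, so it takes $O(L)$ bits. An evidence value takes at most $\lceil\log K\rceil$ bits. The load is therefore $O(rK^3L)=O(K^3(B+L))$. ∎

**Proof of Theorem 4.** We run belief propagation along the successors of Lemma 1. For an active node $Y$, let $U_Y$ be $Y$ if it is hidden, and its hidden parent otherwise. Multiply the true CPTs of $Y$ and of the nodes it sees, substitute the evidence, and sum out all hidden variables except $U_Y$. The result has at most $k$ entries, each either zero or in $[2^{-s},1]$.

Each node $Y\ne Q$ sends this table to its successor. A node can compute its table from its own CPT and the at most $d$ tables it receives. The table at $Q$ is proportional to $Pr(Q,\mathbf e)$, since the CPTs of inactive nodes contribute a constant.

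Truncate entries as above. There are at most $n\le2^L/8$ truncations, so the relative loss is at most $2^{-L}/4$, and the load is $O(dkL)$. Theorem 2(ii) and (1) complete the proof. ∎

## D. Proofs of the Lower Bounds

We use the standard fact that $h$ linear forms on $\mathbb R^c$ have at most $(2h+1)^c$ sign vectors in $\{-,0,+\}^h$. It follows from the recurrence $F(h,c)\le F(h-1,c)+2F(h-1,c-1)$ for the largest number of sign vectors.

**Proof of Theorem 5.** Let $\hat z_i$ be the TBN's answer $Pr'(Q{=}1|\mathbf z,i)$, rounded to a nearest multiple of $2^{-\lambda}$ in $[0,1)$. The vector $\hat{\mathbf z}=(\hat z_1,\ldots,\hat z_R)$ is a function of $\mathbf z$. We bound the number $P$ of its values from both sides.

*Many values are needed.* By Pinsker's inequality, the mean squared error of the TBN's answer is at most $KL/2\le2^{-2\lambda-6}$. We can have $\hat z_i\ne z_i$ only if the error is at least $2^{-\lambda-1}$. By Markov's inequality, this has probability at most $1/16$ over $\mathbf z$ and $i$. Write $\mathcal H$ for entropy and $h_2$ for binary entropy. Fano's inequality and concavity give
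$$\mathcal H(\mathbf z|\hat{\mathbf z})\le\sum_i\mathcal H(z_i|\hat z_i)\le R\big(h_2(1/16)+\lambda/16\big)\le R\lambda/2.$$
Since $\mathcal H(\mathbf z)=R\lambda$, we obtain
$$\log P\ge R\lambda/2.\tag{6}$$

*Few values are possible.* Call the selected CPT of a node, with the evidence substituted, its *factor*. Consider an active node $X$. The factors of the nodes that $X$ sees mention only hidden variables in $H(X)$. By Lemma 1(3), the factors of the other earlier nodes mention no variable in $H(X)$, so they cancel on normalization. Hence, the posterior on the hidden parents of $X$ is obtained by multiplying the factors of the nodes that $X$ sees, summing and normalizing. By induction, the factor of $X$ depends only on the evidence available at $X$.

Let $U$ be $Y$ if it is hidden, and its hidden parent otherwise. Multiply the factors of $Y$ and of the nodes it sees, and sum out all hidden variables except $U$. The summed variables occur in no other factor. The result is a vector $\mathbf v$ with at most $c$ entries, which depends only on $\mathbf z$.

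Let $Z_1\prec\cdots\prec Z_j=Q$ be the nodes that see $Y$. By Lemma 1, the evidence in their families depends only on $i$. So do the factors of all active nodes that differ from $Y$ and are incomparable with it under $\prec$.

Now fix $i$ and the selections at $Z_1,\ldots,Z_{t-1}$. At most $c^d$ rows of $Z_t$ agree with the evidence. The posterior of each such row is a ratio of two fixed linear forms in $\mathbf v$. The denominator is positive because $KL$ is finite. Comparing this ratio with an interval boundary therefore amounts to taking the sign of a linear form in $\mathbf v$.

Group the vectors $\mathbf z$ by the selections they produce in the agreeing rows of $Z_1,\ldots,Z_{t-1}$, for all $R$ indices at once. Within a group, the selections at $Z_t$ for all indices are determined by the signs of at most $Rc^d(N-1)$ fixed linear forms. So each group splits into at most $(3Rc^dN)^c$ groups. After $Z_j$, there are at most $(3Rc^dN)^{cj}$ groups.

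Within a final group, each of the $R$ answers is again a ratio of fixed linear forms in $\mathbf v$. Thus $\hat{\mathbf z}$ is determined by the signs of at most $R2^\lambda$ forms, and
$$\log P\le cj\log(3Rc^dN)+c\log(3R2^\lambda).$$
Combining this with (6) and dividing by $cj$ proves the theorem. ∎

**Proof of Theorem 1(b).** Write $B=B_L$. If $m<4dL$, then $B\le m$ makes the claimed bound negative. We therefore assume $m\ge4dL$.

*Choosing the node.* Let $a(X)$ be the number of evidence variables available at $X$. Starting from $X_1=Q$, let $X_{j+1}$ maximize $a$ among the nodes whose successor is $X_j$, and stop when there is none. This gives a chain $X_1,\ldots,X_\ell$ in which $X_{j+1}$ is seen by exactly $j$ nodes. An active family contains at most $d$ evidence variables, so
$$a(X_j)\le d+d\,a(X_{j+1}),$$
with the convention $a(X_{\ell+1})=0$.

Let $j^\star$ be the first index with $m_j\ge m/2$. For $j\ge j^\star$, the ratio $\min(m,Lm_j)/j$ equals $m/j$ and so decreases. Hence, some $j\le j^\star$ satisfies $\min(m,Lm_j)\ge jB$. For this $j$, we have $m_j\ge1$ and $a(X_j)>m/2$. It follows that $Y=X_{j+1}$ exists and that
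$$a(Y)\ge\frac m{2d}-1\ge\frac m{4d}\ge L.$$
Set $\lambda=\lfloor(L-5)/2\rfloor$, so that $L/8\le\lambda\le L/2$, and set $R=\min(m_j,\lfloor a(Y)/\lambda\rfloor)$. Then $R\ge1$ and
$$R\lambda\ge\min\Big(\frac{Lm_j}8,\ \frac m{4d}-L\Big)\ge\frac{jB}{8d}-L.\tag{7}$$

*Choosing the true model.* Pick $R\lambda$ evidence variables $A_{i,t}$ that are available at $Y$, where $i\le R$ and $t\le\lambda$. Pick $R$ evidence variables $I_1,\ldots,I_R$ that are not. The true model is an HMM that emits
$$I_1,A_{1,1},\ldots,A_{1,\lambda},\ \ldots,\ I_R,A_{R,1},\ldots,A_{R,\lambda},$$
and then emits every remaining evidence variable as the constant $0$. Its hidden state consists of a mode in {before, current, after} and two bits $x$ and $y$. It starts in mode "before" with $x=y=0$.

- At the step for $I_i$, mode "current" changes to "after", while mode "before" changes to "current" with probability $1/(R-i+1)$. The emission is $I_i=1$ iff the new mode is "current".
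- At the step for $A_{i,t}$, bit $x$ is redrawn uniformly and emitted. If the mode is "current", then $y$ is replaced by $x$ with probability $1/2$.
- At the end, $Q=y$.

Exactly one index $i$ has $I_i=1$. It is uniform and independent of the bits $A_{i,t}$, and
$$Pr(Q{=}1|\mathbf e)=\sum_{t=1}^{\lambda}A_{i,t}\,2^{t-\lambda-1}.$$
This is an $(R,\lambda)$-index model at $Y$. It has twelve hidden states, so it has a jointree whose clusters have at most $144$ instantiations. Its size is at most $m\log(4m)\le2^L$. It is therefore a $(K,L)$-model.

*Applying Theorem 5.* Since $2^{-L}\le2^{-2\lambda-5}$, Theorem 5 and (7) give
$$\log N^\star\ge\frac B{16cd}-\frac L{2c}-\lambda-2\log(3m)-d\log c.$$
The claim follows from $L/(2c)\le L/4$, $\lambda\le L/2$ and $2\log(3m)\le L$. ∎

This model also justifies the claim about precision in Section 6. In the binary HMM, take $Y=E_R$ with $R=\lfloor m/2\rfloor$ and $\lambda=1$. The normalized vector $\mathbf v$ is the posterior on $H_R$ given $e_1,\ldots,e_R$, and it determines $\hat{\mathbf z}$. By (6), this posterior takes at least $2^{R/2}$ values in any TBN with $KL\le1/128$.

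**Proof of Corollary 2.** Modify the preceding HMM by replacing the mode with an index $i$ that is drawn uniformly at the start and never changes. This gives $4R$ hidden states. The first $R\lambda$ sensors emit the bits $A_{i',t}$, and $y$ is updated only at the steps with $i'=i$. The last $\kappa$ sensors emit the binary digits of $i-1$, and the sensors in between emit $0$.

This is an $(R,\lambda)$-index model at $Y=E_{m-\kappa}$, which is seen by $2\kappa+1$ nodes. Theorem 5 with $c=2$ and $d=1$ gives the bound. ∎
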